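# A NECESSARY AND SUFFICIENT CONDITION FOR EXPONENTIALLY RELIABLE ADAPTIVE CONTROL OF UNIFORMLY ERGODIC SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the average cost of a semi-Markov decision process with an unknown parameter can be held to a prescribed level, in particular the optimal one, except with exponentially small probability. The state and action spaces are Borel, costs and durations are bounded, stationary policies are uniformly ergodic, and the transition laws form a separable family in uniform total variation. Neither compactness nor identifiability is assumed. We give a condition on stationary policies alone which is sufficient, and which is necessary if the log-likelihood ratios are uniformly integrable. Without this last assumption, the same condition is necessary and sufficient for holding the level under small disturbances of the law of motion. When it is satisfied, one certainty-equivalent policy without forced choices has both properties. For compact, continuous and identifiable families we also describe what remains possible when it fails. Age replacement serves as an example.

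## 1. Introduction

An adaptive policy for a semi-Markov decision process (semi-MDP) must act before the parameter is known. The classical method is certainty equivalence: estimate the parameter and control as if the estimate were exact. Mandl [14] proved this average-optimal when every control identifies the parameter. Borkar and Varaiya [5] showed that otherwise the estimate may settle on a wrong value which its own control never contradicts. Fox and Rolph [9] used rare forced choices to keep learning. Kurano [12] carried forced choices over to Borel state and action spaces with a compact parameter space, and required only one randomized stationary policy to be informative.

These optimality theorems are laws of large numbers. With a known parameter much more is true. A fixed excess over the optimal average cost has exponentially small probability, and disturbing a small fraction of the transitions has a small effect. In this paper we determine when an adaptive policy can keep these two properties. We assume bounded costs and durations, uniform ergodicity and a separable family of transition laws (Conditions 1–3). The parameter set need not be compact, and the costs may be unobserved and may depend on the parameter in any way.

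Let $u(\theta)$ be a target for the average cost. Our Condition C($u$) says that stationary policies can be assigned to the parameters so that any assigned policy which is nearly unable to tell its own parameter from the true one nearly meets the true target. The main result, Theorem 4.2, is that the following are equivalent:

1. C($u$) holds.
2. Some policy meets the target under small disturbances.
3. Some policy meets it with exponentially small probability of failure.

The step from 3 to 1 needs uniformly integrable log-likelihood ratios (Condition 4). Under C($u$), both guarantees are given by a certainty-equivalent policy whose estimator depends neither on the costs nor on the target. Thus, under Conditions 1–4, whenever any policy is optimal with exponential confidence, so is one that makes no forced choices. For compact, continuous and identifiable families, forced choices give every subexponential bound on the probability of failure (Theorem 5.1), so the obstruction arises exactly at exponential speed. We do not determine the best exponent.

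The closest earlier work is of two kinds. First, parameters that cannot be told apart under an optimal control govern the logarithmic regret bounds of Agrawal, Teneketzis and Anantharam [1] and Graves and Lai [11]. They also underlie self-confirming equilibrium [10]. Slivkins, Xu and Zuo [17] characterized by a pointwise condition of this type the finite structured bandits in which the greedy rule succeeds; see also [19]. Second, regret tails in bandits were studied by Salomon and Audibert [15], Fan and Glynn [8], and Simchi-Levi, Zheng and Zhu [16]. By [16], sublinear regret excludes exponential tails for two unrelated Gaussian arms. Liu and Shroff [13] found a similar weakness under corrupted data. Our necessity proof uses the change of measure common to [8, 15, 16]. We know of no earlier criterion for either property that covers all policies and general families of semi-MDP's. Remark 4.2 shows that the pointwise condition is not the right one for infinite parameter sets.

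Section 2 describes the model. Section 3 states C($u$) and proves its necessity. Section 4 constructs the estimator and the policy. Section 5 adds forced choices, and Section 6 treats age replacement.

## 2. The Model and Two Kinds of Guarantee

The states $S$, actions $A$ and additional observations $Z$ are Borel sets. The admissible pairs form a Borel set $K=\{(x,a):a\in A(x)\}$. Put $Y=Z\times S$, and let $\Theta$ be any non-empty set. For each $\theta\in\Theta$ we are given a Borel transition probability $Q_\theta$ from $K$ to $Y$, and Borel functions $c_\theta$ (cost) and $\tau_\theta$ (duration) on $K\times Y$.

At step $t$ the controller chooses $U_t\in A(X_t)$ and then observes $Y_{t+1}=(Z_{t+1},X_{t+1})$. The history is $H_t=(X_0,U_0,Y_1,\dots,U_{t-1},Y_t)$. Policies are Borel and may be randomized and history dependent. A *stationary policy* is a Borel transition probability $f$ with $f(A(x)|x)=1$, and we assume that one exists. The law of the process started at $x$ is $P^x_{\theta,\pi}$, and

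$$W_T(\theta)=\frac{\sum_{t<T}c_\theta(X_t,U_t,Y_{t+1})}{\sum_{t<T}\tau_\theta(X_t,U_t,Y_{t+1})}.$$

For measures, $\|P-P'\|=\sup_B|P(B)-P'(B)|$. For functions, $\|\cdot\|$ is the supremum norm. Let $P_{\theta,f}$ be the transition probability of the state under $\theta$ and $f$. The following two conditions are assumed throughout.

**Condition 1.** There are $M$ and $\tau_*>0$ such that $|c_\theta|\le M$, $0<\tau_\theta\le M$ and $\int\tau_\theta(x,a,y)Q_\theta(dy|x,a)\ge\tau_*$ for all $\theta,x,a$.

**Condition 2.** There is $\Gamma\ge1$ such that, for all $\theta$ and $f$,
$$\sum_{k\ge0}\ \sup_{x,x'}\|P^k_{\theta,f}(\cdot|x)-P^k_{\theta,f}(\cdot|x')\|\le\Gamma .$$

Both follow from the assumptions of [12]. Indeed, Condition 1 and Condition (\*\*) of that paper give $P_{\theta,f}\ge\alpha\nu_\theta$ for probability measures $\nu_\theta$ and a constant $\alpha>0$, so we can take $\Gamma=1/\alpha$.

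By Condition 2, $(X_t,U_t)$ has a unique invariant law $\mu_{\theta,f}$ under $\theta$ and $f$. For a bounded Borel $\psi$ on $K\times Y$ put $\langle\psi\rangle_{\theta,f}=\iint\psi\,dQ_\theta\,d\mu_{\theta,f}$, and define
$$g(\theta,f)=\frac{\langle c_\theta\rangle_{\theta,f}}{\langle\tau_\theta\rangle_{\theta,f}},\qquad g^*(\theta)=\inf_f g(\theta,f).$$
A policy is *average-optimal* if $W_T(\theta)\to g^*(\theta)$ almost surely for all $\theta$ and $x$ (see Remark 3.1). We compare two parameters by
$$\Delta_{\theta\theta'}(x,a)=\|Q_\theta(\cdot|x,a)-Q_{\theta'}(\cdot|x,a)\|,\qquad d(\theta,\theta';f)=\int\Delta_{\theta\theta'}\,d\mu_{\theta',f}.$$

**Condition 3.** $\Theta$ is separable for the pseudometric $\rho(\theta,\theta')=\sup_{x,a}\Delta_{\theta\theta'}(x,a)$.

This holds if $\Theta$ is countable, if $S,A,Z$ are finite, or if $Q_\theta$ is $\rho$-continuous on a separable metric space $\Theta$. It excludes uncountable families of mutually singular laws.

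A *disturbed law* is any sequence $R$ of Borel transition probabilities $R_t(\cdot|H_t,U_t)$ for $Y_{t+1}$. The resulting law of the process is $P^x_{R,\pi}$. The size of the disturbance relative to $\theta$ is measured by
$$\kappa_t=\|R_t(\cdot|H_t,U_t)-Q_\theta(\cdot|X_t,U_t)\|,\qquad \bar\kappa_T=\frac1T\sum_{t<T}\kappa_t .$$
This covers a slightly wrong model, an arbitrary initial stretch of data, and a few transitions altered by an opponent who sees the action.

**Definition.** Let $u:\Theta\to\mathbb R$ and $B_T(\theta,\varepsilon)=\{W_T(\theta)>u(\theta)+\varepsilon\}$. A policy $\pi$ *attains $u$ exponentially* if, for all $\theta$, $x$ and $\varepsilon>0$,
$$\limsup_{T\to\infty}\frac1T\log P^x_{\theta,\pi}(B_T(\theta,\varepsilon))<0 .$$
It *attains $u$ robustly* if for all $\theta$, $x$ and $\varepsilon>0$ there is $\kappa>0$ with
$$\lim_{T\to\infty}\ \sup_R P^x_{R,\pi}\big(B_T(\theta,\varepsilon),\ \bar\kappa_T\le\kappa\big)=0 .$$

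We shall use Azuma's inequality [2]: a sum of $T$ martingale differences, each bounded by $C$ in absolute value, exceeds $s>0$ with probability at most $\exp(-s^2/(2TC^2))$.

## 3. Condition C($u$) and Its Necessity

**Condition C($u$).** There are stationary policies $f_{\theta,n}$ ($\theta\in\Theta$, $n\ge1$) with the following property. For every $\theta'\in\Theta$ and $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that, for all $\theta\in\Theta$ and $n\ge n_0$,
$$d(\theta,\theta';f_{\theta,n})\le\eta\quad\Longrightarrow\quad g(\theta',f_{\theta,n})\le u(\theta')+\varepsilon. \tag{3.1}$$

Here $\theta$ is the believed parameter and $\theta'$ the true one. The index $n$ allows for infima that are not attained. No measurability in $\theta$ is required.

**Condition C\*($u$).** C($u$) holds with policies satisfying $g(\theta,f_{\theta,n})\le g^*(\theta)+1/n$.

Suppose that C($u$) holds and that $g(\theta,f_{\theta,n})\to g^*(\theta)$ for each $\theta$. Replacing each $f_{\theta,n}$ by a suitable $f_{\theta,n'}$ with $n'\ge n$ then gives C\*($u$). In particular C($g^*$) and C\*($g^*$) are equivalent, as is seen by taking $\theta=\theta'$ in (3.1).

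We write $\psi(t)$ for $\psi(X_t,U_t,Y_{t+1})$.

**Lemma 3.1.** (a) For all $\theta,\theta',f$ and bounded Borel $\psi$,
$$|\langle\psi\rangle_{\theta,f}-\langle\psi\rangle_{\theta',f}|\le4\Gamma\|\psi\|\,d(\theta,\theta';f).$$

(b) Given $\theta,\pi,x$ and $n$, there is a stationary $f$ such that, for all $\theta'$ and bounded Borel $\psi$,
$$\Big|\frac1nE^x_{\theta,\pi}\sum_{t<n}\psi(t)-\langle\psi\rangle_{\theta',f}\Big|\le4\Gamma\|\psi\|\Big(d(\theta,\theta';f)+\frac1n\Big). \tag{3.2}$$

Proof: Let $\nu$ be a probability measure on $S$ and $P=P_{\theta,f}$. Since $\nu-\nu P^k=\sum_{l<k}(\nu-\nu P)P^l$, Condition 2 gives
$$\|\nu\otimes f-\mu_{\theta,f}\|\le\Gamma\|\nu-\nu P\|. \tag{3.3}$$
Take for $\nu$ the state marginal of $\mu_{\theta',f}$, and put $d=d(\theta,\theta';f)$. Then $\|\nu-\nu P\|\le d$, so $\|\mu_{\theta',f}-\mu_{\theta,f}\|\le\Gamma d$. The difference in (a) is therefore at most $2\|\psi\|(\Gamma d+d)$.

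For (b), average the laws of $(X_t,U_t)$, $t<n$, under $P^x_{\theta,\pi}$, and disintegrate the average as $\nu\otimes f$. After a change on a $\nu$-null set, $f$ is a stationary policy. Now $\nu P$ is the average of the laws of $X_1,\dots,X_n$, so $\|\nu-\nu P\|\le1/n$. By (3.3), the mean in (3.2) is within $2\Gamma\|\psi\|/n$ of $\langle\psi\rangle_{\theta,f}$. Now apply (a). Q.E.D.

**Remark 3.1.** For $\psi=c_\theta-g^*(\theta)\tau_\theta$ we have $\langle\psi\rangle_{\theta,f}\ge0$ for every $f$. By (3.2) with $\theta'=\theta$, the sum of $\psi(t)$ over any $n$ consecutive steps has conditional mean at least $-4\Gamma\|\psi\|$. As $n$ is arbitrary, the martingale strong law gives $\liminf T^{-1}\sum_{t<T}\psi(t)\ge0$. It also gives $\liminf T^{-1}\sum_{t<T}\tau_\theta(t)\ge\tau_*$. Hence $\liminf W_T(\theta)\ge g^*(\theta)$ almost surely under every policy, as in Theorem 2.1 of [12]. By the Borel–Cantelli lemma, a policy that attains $g^*$ exponentially is average-optimal.

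**Condition 4.** For each $\theta'$, every $Q_\theta(\cdot|x,a)$ has a density $\ell$ with respect to $Q_{\theta'}(\cdot|x,a)$, and
$$\omega_{\theta'}(L)=\sup_{\theta,x,a}\int_{\{\ell>L\}}\log\ell\ dQ_\theta(\cdot|x,a)\ \longrightarrow\ 0\qquad(L\to\infty).$$

Since $Y$ is countably generated, densities can be chosen jointly Borel in $(x,a,y)$.

**Theorem 3.1.** *C($u$) holds if some policy attains $u$ robustly. It also holds if Condition 4 is satisfied and some policy attains $u$ exponentially. If in either case the policy is average-optimal, then C\*($u$) holds.*

Proof: Let $\pi$ be the policy. Fix an initial state and write $P_\theta$ for $P^x_{\theta,\pi}$. Let $f_{\theta,n}$ be given by Lemma 3.1(b). Fix $\theta'$ and $\varepsilon>0$, and put
$$B_n=B_n(\theta',\varepsilon),\qquad e_n(\theta)=\frac1nE_\theta\sum_{t<n}\Delta_{\theta\theta'}(X_t,U_t).$$
We claim that for every $\lambda>0$ there are $C$ and $n_1$ such that
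$$P_\theta(B_n)\le\lambda+C\,e_n(\theta)\qquad\text{for all }\theta\text{ and }n\ge n_1. \tag{3.4}$$

In the robust case, regard $Q_\theta$ as a disturbed law relative to $\theta'$. Then $E_\theta\bar\kappa_n=e_n(\theta)$, and Markov's inequality gives
$$P_\theta(B_n)\le\sup_RP^x_{R,\pi}(B_n,\ \bar\kappa_n\le\kappa)+e_n(\theta)/\kappa .$$
This proves (3.4).

In the exponential case there is $\beta>0$ with $P_{\theta'}(B_n)\le e^{-2\beta n}$ for large $n$. For $1\le\ell\le L$ we have $\log\ell\le L(1-1/\ell)$. Also $\int(1-1/\ell)^+dQ_\theta=\Delta_{\theta\theta'}$. Hence
$$\int\log^+\ell\ dQ_\theta\le L\Delta_{\theta\theta'}+\omega_{\theta'}(L).$$
On the first $n$ steps, the density of $P_\theta$ with respect to $P_{\theta'}$ is $\prod_{t<n}\ell(t)$. So, for large $n$ and all $\theta$,
$$P_\theta(B_n)\le e^{\beta n}P_{\theta'}(B_n)+P_\theta\Big(\sum_{t<n}\log^+\ell(t)>\beta n\Big)\le e^{-\beta n}+\frac{Le_n(\theta)+\omega_{\theta'}(L)}{\beta}.$$
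Taking $L$ large proves (3.4).

Now put $f=f_{\theta,n}$, $d=d(\theta,\theta';f)$ and $\psi=c_{\theta'}-(u(\theta')+\varepsilon)\tau_{\theta'}$. Outside $B_n$ we have $\sum_{t<n}\psi(t)\le0$. Applying (3.2) to $\psi$ and to $\Delta_{\theta\theta'}$, we get
$$\langle\psi\rangle_{\theta',f}\le\|\psi\|\big\{P_\theta(B_n)+4\Gamma(d+1/n)\big\},\qquad e_n(\theta)\le5\Gamma(d+1/n). \tag{3.5}$$
Choose $\lambda$ with $\lambda\|\psi\|\le\varepsilon\tau_*/2$. By (3.4) and (3.5) there are $\eta$ and $n_0$, independent of $\theta$, such that $d\le\eta$ and $n\ge n_0$ imply $\langle\psi\rangle_{\theta',f}\le\varepsilon\tau_*$. Then $g(\theta',f)\le u(\theta')+2\varepsilon$, which proves C($u$).

If $\pi$ is average-optimal, use the first inequality of (3.5) with $\theta'=\theta$ and with $g^*$ in place of $u$. It gives $g(\theta,f_{\theta,n})\to g^*(\theta)$, and C\*($u$) follows. Q.E.D.

**Remark 3.2.** The proof uses only one initial state, and for the conclusion C($u$) it allows a different policy for each horizon $n$. Condition 4 cannot be omitted. Take one state, unit durations and observed costs. Let action 1 cost $1$, and let action 2 cost $2$ under $\theta$ and $0$ under $\theta'$. One trial of action 2 reveals the parameter, so $g^*$ is attained exponentially. Yet C($g^*$) fails.

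## 4. Estimation and the Certainty-Equivalent Policy

In this section Condition 3 is assumed. Divide time into blocks, the $n$-th of which has $n$ steps. The number of blocks begun before $T$ is $N(T)\le\sqrt{2T}+1$.

We first construct an estimator that is constant on blocks. It need not converge. Its predictions, however, will be accurate along the actions actually taken, under any policy, with exponential confidence. It combines the comparison sets of Yatracos [18] with Blackwell's approachability argument [4]. For independent observations, a related exponential bound for kernel density estimates is due to Devroye [7].

List all closed $\rho$-balls whose centers lie in a countable dense set and whose radii are $1,1/2,1/3,\dots$. Let ball $j$ have center $\theta_j$ and radius $r_j$, and put $p_j=2^{-j}$. By comparing densities with respect to $Q_{\theta_i}+Q_{\theta_j}$, choose Borel sets $E_{ij}\subset K\times Y$ whose sections satisfy
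$$Q_{\theta_i}(E_{ij}|x,a)-Q_{\theta_j}(E_{ij}|x,a)=\Delta_{\theta_i\theta_j}(x,a).$$
Put
$$\xi_{ij}(t)=Q_{\theta_i}(E_{ij}|X_t,U_t)-I_{E_{ij}}(X_t,U_t,Y_{t+1}).$$

Ball $j$ has a score $D_j(t)=\sum_{t'<t}s_j(t')$, whose increments are defined below. At the start of a block, compute from the current scores
$$w_j=p_j^3D_j^+,\qquad w=\sum_jw_j .$$
If $w>0$, put $\bar r=\sum_jw_jr_j/w$, and let $i$ be the least index with
$$r_i\le2\bar r,\qquad w_i\ge p_iw/2. \tag{4.1}$$
Such an index exists, because the balls with $r_j\le2\bar r$ carry weight at least $w/2$ and $\sum_jp_j=1$. Throughout the block, set $\hat\theta_t=\theta_i$ and
$$s_j(t)=\xi_{ij}(t)-2r_j-I_{\{j=i\}}\frac{w}{w_i}\zeta_t,\qquad \zeta_t=\sum_l\frac{w_l}{w}\xi_{il}(t)-r_i. \tag{4.2}$$
If $w=0$, take $i=1$ and omit the term in $\zeta_t$. By (4.1), $|s_j(t)|\le6/p_j$, so all the series converge.

**Lemma 4.1.** For each $j$ there is $T_j$ with the following property. If $\theta$ lies in ball $j$, then for all $\pi,x,R$ and $T\ge T_j$,
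$$P^x_{R,\pi}\Big(\frac1T\sum_{t<T}\Delta_{\hat\theta_t\theta}(X_t,U_t)>6r_j+\frac{3}{p_j}\bar\kappa_T\Big)\le\exp\Big(-\frac{r_j^2p_j^2T}{288}\Big).$$

Proof: We first bound the scores on every path. If $w>0$, then (4.1) and (4.2) give
$$\sum_jw_js_j(t)=w(r_i-2\bar r)\le0 .$$
If $w=0$, this sum is zero. Put $\Phi(t)=\sum_jp_j^3(D_j^+(t))^2$, and use the inequality $((D+s)^+)^2\le(D^+)^2+2D^+s+s^2$. During block $n$, $\Phi$ exceeds its value at the start of the block by at most $\sum_jp_j^3(6n/p_j)^2=36n^2$. Hence
$$D_j(T)\le6\,(N(T)/p_j)^{3/2},$$
and this is at most $r_jT$ for $T\ge T_j$.

Now let $\theta$ lie in ball $j$, and let a bar denote the conditional mean given $(H_t,U_t)$. The law $R_t$ is within $r_j+\kappa_t$ of $Q_{\theta_j}$. Therefore
$$\bar\xi_{ij}(t)\ge\Delta_{\theta_i\theta_j}(X_t,U_t)-r_j-\kappa_t .$$
If $i=j$ and $w>0$, the same fact gives $\bar\xi_{il}(t)\le r_i+\kappa_t$ for every $l$, so that $\bar\zeta_t\le\kappa_t$. Since $w/w_i\le2/p_i$ and $\Delta_{\theta_i\theta}\le\Delta_{\theta_i\theta_j}+r_j$, in all cases
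$$\Delta_{\hat\theta_t\theta}(X_t,U_t)\le\bar s_j(t)+4r_j+3\kappa_t/p_j .$$
Sum this over $t<T$. We have $\sum\bar s_j(t)=D_j(T)+\sum(\bar s_j(t)-s_j(t))$, and the last terms are martingale differences bounded by $12/p_j$. Azuma's inequality at level $r_jT$ completes the proof. Q.E.D.

**Lemma 4.2.** Divide time into deterministic segments, $N_T$ of which begin before $T$. At the start of each segment, let a stationary policy $f$ and a Borel function $\psi$ with $\|\psi\|\le1$ be chosen from countable collections, as Borel functions of the history. Suppose that $\pi$ follows $f$ during the segment. Write $f_t,\psi_t$ for the choices in force at step $t$. Then, for all $\theta,x,R$ and $\lambda>0$,
$$P^x_{R,\pi}\Big(\Big|\sum_{t<T}\{\psi_t(t)-\langle\psi_t\rangle_{\theta,f_t}\}\Big|>\Gamma(\lambda T+4T\bar\kappa_T+2N_T)\Big)\le2e^{-\lambda^2T/128}.$$

Proof: For a pair $(f,\psi)$ put
$$\tilde\psi(x)=\iint\psi(x,a,y)\,Q_\theta(dy|x,a)f(da|x),\qquad v=\sum_{k\ge0}\big(P_{\theta,f}^k\tilde\psi-\langle\psi\rangle_{\theta,f}\big).$$
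By Condition 2, $v$ has oscillation at most $2\Gamma$, and $v+\langle\psi\rangle_{\theta,f}=\tilde\psi+P_{\theta,f}v$. With the pair in force at step $t$, let
$$G_t=\psi(t)-\langle\psi\rangle_{\theta,f}+v(X_{t+1})-v(X_t).$$
Its absolute value and its oscillation in $Y_{t+1}$ are both at most $4\Gamma$.

Let $G_t'$ and $G_t''$ be the integrals of $G_t$ over $Y_{t+1}$ with respect to $R_t$ and $Q_\theta$, respectively. Then $|G_t'-G_t''|\le4\Gamma\kappa_t$. Moreover, $G_t-G_t'+G_t''$ has conditional mean zero given $H_t$ and is bounded by $8\Gamma$. The terms in $v$ telescope to at most $2\Gamma$ in absolute value on each segment. Apply Azuma's inequality. Q.E.D.

Given policies $f_{\theta,n}$ as in C($u$), define $\pi^*$ as follows:

> *Throughout block $n$, use the stationary policy $f_{\hat\theta,n}$, where $\hat\theta$ is the estimate for that block.*

The estimate takes countably many values, so $\pi^*$ is Borel. For $u=g^*$ we may use the policies of C\*($g^*$). Then $\pi^*$ always acts $1/n$-optimally for its current estimate.

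**Theorem 4.1.** *Assume Conditions 1–3 and C($u$). For every $\theta$ and $\varepsilon>0$ there are $\kappa,\beta>0$ and $T_0$ such that*
$$P^x_{R,\pi^*}\big(B_T(\theta,\varepsilon),\ \bar\kappa_T\le\kappa\big)\le e^{-\beta T}\qquad\text{for all }x,\ R\text{ and }T\ge T_0 .$$

Proof: Fix $\theta$. Call a sequence of random variables $V_T$ *negligible* if for every $\lambda>0$ there are $\kappa,\beta>0$ and $T_0$ such that
$$P^x_{R,\pi^*}(V_T>\lambda T,\ \bar\kappa_T\le\kappa)\le e^{-\beta T}\qquad\text{for all }x,\ R\text{ and }T\ge T_0 .$$
Finite sums and positive multiples of negligible sequences are negligible. So is any deterministic sequence of order $o(T)$.

Since $\theta$ lies in balls of arbitrarily small radius, $\sum_{t<T}\Delta_{\hat\theta_t\theta}(X_t,U_t)$ is negligible by Lemma 4.1. Let $f_t$ be the policy used at step $t$, and put $d_t=d(\hat\theta_t,\theta;f_t)$. Lemma 4.2 with $\psi_t=\Delta_{\hat\theta_t\theta}$ shows that $\sum_{t<T}d_t$ is negligible.

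Put $\psi=c_\theta-(u(\theta)+\varepsilon)\tau_\theta$, so that $B_T(\theta,\varepsilon)=\{\sum_{t<T}\psi(t)>0\}$. Take $\eta$ and $n_0$ from C($u$), for the true parameter $\theta$ and the tolerance $\varepsilon/2$. From block $n_0$ on, $d_t\le\eta$ implies $\langle\psi\rangle_{\theta,f_t}\le-\varepsilon\tau_*/2$. Hence, whatever the value of $d_t$,
$$\langle\psi\rangle_{\theta,f_t}\le-\varepsilon\tau_*/2+Cd_t,\qquad C=(\|\psi\|+\varepsilon\tau_*)/\eta. \tag{4.3}$$
Apply Lemma 4.2 again, now to a multiple of $\psi$. Together with (4.3), it shows that $\sum_{t<T}\psi(t)+\varepsilon\tau_*T/2$ is negligible. The assertion follows on taking $\lambda=\varepsilon\tau_*/2$. Q.E.D.

Theorems 3.1 and 4.1 together give the main result.

**Theorem 4.2.** *Assume Conditions 1–3, and let $u:\Theta\to\mathbb R$ be arbitrary. The following are equivalent.*

*(a) C($u$) holds.*

*(b) Some policy attains $u$ robustly.*

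*(c) Some policy of the certainty-equivalent form $\pi^*$ attains $u$ both robustly and exponentially.*

*If Condition 4 holds as well, they are also equivalent to:*

*(d) Some policy attains $u$ exponentially.*

The next consequence needs no identifiability at all. It extends the advantage of knowing the optimal mean, which was observed for bandits in [6, 15].

**Corollary 4.1.** Assume Conditions 1–3, and suppose that $c_\theta$ and $\tau_\theta$ do not depend on $\theta$. Then every constant $u\ge\sup_\theta g^*(\theta)$ is attained exponentially and robustly by one policy. In particular this is true of $g^*$ when the optimal value is known.

Proof: Let $f_{\theta,n}$ be $1/n$-optimal for $\theta$. By Lemma 3.1(a) and Condition 1, $|g(\theta',f)-g(\theta,f)|\le C\,d(\theta,\theta';f)$ for a constant $C$. So C($u$) holds. Q.E.D.

**Remark 4.1.** If $S$, $A$ and $\Theta$ are finite, C($g^*$) reduces to the following pointwise condition:

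> Every $\theta$ has an optimal stationary policy $f$ that is also optimal for each $\theta'$ with $d(\theta,\theta';f)=0$.

For one direction take $f_{\theta,n}=f$. For the other take a limit point of $f_{\theta,n}$, and note that $g$ and $d$ are continuous in $f$.

**Remark 4.2.** For infinite $\Theta$, even compact, the pointwise condition does not suffice. Take one state, unit durations and two actions with observed Bernoulli costs. Let the possible pairs of means be
$$\theta_k=(\tfrac12,\tfrac12-\tfrac1k)\quad(k\ge4),\qquad\theta_\infty=(\tfrac12,\tfrac12),\qquad\theta'=(\tfrac14,\tfrac12).$$
Each parameter has an optimal policy that distinguishes it from all the others. For $\theta_\infty$, mix the two actions. But under C($g^*$), $f_{\theta_k,n}$ would tend to action 2 as $n\to\infty$. Then $d(\theta_k,\theta';f_{\theta_k,n})\to1/k$, while $g(\theta',f_{\theta_k,n})\to g^*(\theta')+1/4$. For large $k$ this contradicts (3.1). Conditions 1–4 hold, so no policy attains $g^*$ exponentially.

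## 5. Average-Optimal Policies with Forced Choices

When C($g^*$) fails, an average-optimal policy may still exist. We now determine which levels such a policy can attain exponentially, in a setting close to that of [12].

**Condition 5.** $\Theta$ is a compact metric space. The law $Q_\theta$ is $\rho$-continuous in $\theta$, and $c_\theta,\tau_\theta$ are continuous in $\theta$ in the supremum norm. There is a stationary policy $\delta$ with $d(\theta,\theta';\delta)>0$ whenever $\theta\ne\theta'$.

The policy $\delta$ plays the role of the informative policy of [12]. Continuity in total variation is not assumed there. Condition 5 implies Condition 3.

**Theorem 5.1.** *Assume Conditions 1, 2 and 5.*

*(a) Suppose that C\*($u$) holds, and let $b(T)=o(T)$. There is an average-optimal policy $\pi$ that attains $u$ exponentially and robustly, and that satisfies, for all $\theta$, $x$ and $\varepsilon>0$,*
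$$P^x_{\theta,\pi}\big(W_T(\theta)>g^*(\theta)+\varepsilon\big)\le e^{-b(T)}\qquad\text{for all large }T. \tag{5.1}$$

*(b) If Condition 4 also holds, an average-optimal policy attaining $u$ exponentially exists if and only if C\*($u$) holds.*

C\*($u$) always holds for $u\equiv M/\tau_*$. Hence (5.1) can be achieved for any given $b(T)=o(T)$, whether or not C($g^*$) holds.

Proof: Part (b) follows from (a) and Theorem 3.1. For (a) we may assume that $b(T)\ge\sqrt T$. Given $\sigma_n\in(0,1]$, let $\pi$ use $\delta$ in the first $\lceil\sigma_nn\rceil$ steps of block $n$, and $f_{\hat\theta,n}$ in the remaining steps. If $\sigma_n\to0$, there are only $o(T)$ forced steps before $T$. The proof of Theorem 4.1 then applies, with (4.3) used on the unforced steps. So $\pi$ attains $u$ exponentially and robustly.

It remains to choose $\sigma_n$. Let $\theta$ be the true parameter, with no disturbance, and put $e_t=d(\hat\theta_t,\theta;\delta)$. For each $k$, cover $\Theta$ by finitely many of the balls of radius $1/(12k^2)$. Apply Lemma 4.1 to these balls. Apply Lemma 4.2 with $\psi_t=\Delta_{\hat\theta_t\theta}$ on forced segments and $\psi_t=0$ elsewhere. We obtain $\beta_k>0$ and $t_k$, independent of $\theta$, $x$ and the sequence $(\sigma_n)$, such that
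$$P^x_{\theta,\pi}\Big(\sum_{t<T,\ t\text{ forced}}e_t>T/k^2\Big)\le e^{-\beta_kT}\qquad(T\ge t_k).$$
Enlarge the $t_k$ so that they increase strictly and $\beta_kT\ge b(T)+1$ for $T\ge t_k$. Put $\sigma_n=1/k$ if block $n$ begins in $[t_k,t_{k+1})$, and $\sigma_n=1$ if it begins before $t_1$.

Let $t_k\le T<t_{k+1}$. In each block, at least a fraction $1/k$ of the steps before $T$ are forced, and $e_t$ is constant on the block. Therefore
$$P^x_{\theta,\pi}\Big(\sum_{t<T}e_t>T/k\Big)\le e^{-b(T)-1}. \tag{5.2}$$

Fix $\varepsilon>0$. The function $d(\cdot,\theta;\delta)$ is continuous on the compact set $\Theta$ and vanishes only at $\theta$. By Lemma 3.1(a) and Condition 5, $g(\cdot,f)$ is continuous uniformly in $f$. So there is $\eta>0$ such that
$$e_t\le\eta\quad\Longrightarrow\quad\sup_f|g(\hat\theta_t,f)-g(\theta,f)|\le\varepsilon/4 .$$
On an unforced step of a block $n\ge4/\varepsilon$, this and C\*($u$) show that $e_t\le\eta$ implies $g(\theta,f_t)\le g^*(\theta)+3\varepsilon/4$. Put $\psi=c_\theta-(g^*(\theta)+\varepsilon)\tau_\theta$. As in (4.3), on such steps
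$$\langle\psi\rangle_{\theta,f_t}\le-\varepsilon\tau_*/4+Ce_t$$
for a constant $C$.

As $T\to\infty$, the index $k$ in (5.2) tends to infinity. By (5.2) and Lemma 4.2, there is $\beta>0$ such that, for large $T$, the probability that $\sum_{t<T}\psi(t)>0$ is at most $e^{-b(T)-1}+2e^{-\beta T}$. This gives (5.1). Average optimality follows from the Borel–Cantelli lemma and Remark 3.1. Q.E.D.

## 6. Age Replacement

A unit is replaced on failure at cost $c_1$, or on reaching a planned age $a$ at cost $c_2$, where $c_1>c_2>0$. The planned age lies in $[a_0,a_1]$, with $0<a_0<a_1<\infty$. We observe only the length of each cycle and whether it ended in a failure. This is a semi-MDP with one state.

Let the unknown parameter be the failure rate $\theta(\cdot)$ on $(0,a_1]$. Assume that it takes values in $[h_0,h_1]$, where $0<h_0<h_1<\infty$, and that $\Theta$ is compact in $L^1$. With $F_\theta$ the lifetime distribution and $\bar F_\theta=1-F_\theta$,
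$$g(\theta,a)=\frac{c_2+(c_1-c_2)F_\theta(a)}{\int_0^a\bar F_\theta(s)\,ds},$$
$$\Delta_{\theta\theta'}(a)=\frac12\int_0^a|\theta\bar F_\theta-\theta'\bar F_{\theta'}|\,ds+\frac12|\bar F_\theta(a)-\bar F_{\theta'}(a)| .$$
Both functions are jointly continuous. Further, $\Delta_{\theta\theta'}(a)=0$ exactly when $\theta=\theta'$ a.e. on $(0,a)$, and in that case $g(\theta,\cdot)=g(\theta',\cdot)$ on $[a_0,a]$. The likelihood ratios are bounded by $(h_1/h_0)e^{h_1a_1}$. So Conditions 1–5 hold, with $\delta$ the planned age $a_1$.

Let $O(\theta)$ be the compact set of optimal ages, and define
$$\overline u(\theta')=\sup\{g^*(\theta):\ \theta=\theta'\text{ a.e. on }(0,a)\text{ for some }a\in O(\theta)\},$$
$$\underline u(\theta')=\sup\{g^*(\theta):\ \theta=\theta'\text{ a.e. on }(0,\max O(\theta))\}.$$
Then $g^*\le\underline u\le\overline u$.

**Theorem 6.1.** *In this model an average-optimal policy attaining $u$ exponentially exists if $u\ge\overline u$, and only if $u\ge\underline u$. In particular, if every $\theta$ has a unique optimal age, then $\overline u=\underline u$ is the least such level.*

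Proof: By Theorem 5.1 it is enough to examine C\*($u$). Let $u\ge\overline u$, and let $f_{\theta,n}$ be a fixed age $a(\theta)\in O(\theta)$. If (3.1) fails for some $\theta'$ and $\varepsilon$, there are $\theta_k$ with
$$\Delta_{\theta_k\theta'}(a(\theta_k))\to0,\qquad g(\theta',a(\theta_k))>u(\theta')+\varepsilon .$$
A limit point $(\theta,a)$ of $(\theta_k,a(\theta_k))$ has $a\in O(\theta)$ and $\theta=\theta'$ a.e. on $(0,a)$. Then $g^*(\theta)=g(\theta',a)\ge u(\theta')+\varepsilon$, contrary to $u\ge\overline u$.

Conversely, assume C\*($u$), and let $\theta=\theta'$ a.e. on $(0,\max O(\theta))$. Along a subsequence, $f_{\theta,n}$ converges weakly to some $f$. This limit is optimal for $\theta$, so it is carried by $O(\theta)$. Along the subsequence we therefore have $d(\theta,\theta';f_{\theta,n})\to0$. By (3.1), $g^*(\theta)=g(\theta',f)\le u(\theta')$. Q.E.D.

Suppose that the optimal ages are unique. Then $g^*$ can be attained exponentially exactly when the optimal age is *non-anticipating*: any two failure rates in $\Theta$ that agree up to the optimal age of one of them have the same optimal age. The following corollary shows that continuity of the failure rate can decide the matter.

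**Corollary 6.1.** (a) If every $\theta\in\Theta$ is continuous and nondecreasing, then $g^*$ is attained exponentially and robustly by a policy that always uses an optimal age for its current estimate. This covers the nonparametric class of all nondecreasing rates with values in $[h_0,h_1]$ and a given Lipschitz constant.

(b) Suppose that $(h_1/h_0-1)(1-e^{-h_0a})>c_2/(c_1-c_2)$ for some $a\in[a_0,a_1)$. If $\Theta$ consists of all nondecreasing rates with values in $[h_0,h_1]$, then no policy attains $g^*$ exponentially, and none attains it robustly.

Proof: As is classical [3], the derivative of $g(\theta,\cdot)$ at $s$ has the sign of
$$J_\theta(s)=\theta(s)\int_0^s\bar F_\theta-F_\theta(s)-\frac{c_2}{c_1-c_2},$$
and $J_\theta$ is nondecreasing when $\theta$ is.

In case (a), $J_\theta$ is also continuous. So whether an age $a$ is optimal is decided by the value $J_\theta(a)$. By continuity, this value depends only on the restriction of $\theta$ to $(0,a)$. Hence $\overline u=g^*$. The proof of Theorem 6.1 gives C($g^*$) with $f_{\theta,n}=a(\theta)$, and Theorem 4.1 applies.

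In case (b), $\Theta$ is compact by Helly's theorem. Let $\theta'\equiv h_0$, and let $\theta$ equal $h_0$ on $(0,a]$ and $h_1$ afterwards. Then $J_{\theta'}<0$ everywhere, so $O(\theta')=\{a_1\}$. The function $J_\theta$ is negative before $a$ and, by hypothesis, positive after $a$. So $O(\theta)=\{a\}$, and
$$\underline u(\theta')\ge g^*(\theta)=g(\theta',a)>g^*(\theta').$$
Thus C\*($g^*$) fails, and so does C($g^*$). Theorem 4.2 completes the proof. Q.E.D.
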